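# A Short Proof and a Correction of the SDP Bound for Multi-level Vertical Orderings

Claude

*Autonomous unpublished manuscript*

We revisit the theorem of Chimani and Hungerländer that the basic semidefinite programming (SDP) relaxation of the *multi-level vertical ordering (MLVO)* problem is at least as strong as the quadratic programming (QP) relaxation with all quadratic degree and complete-bipartite constraints. As stated in their 2011 report, the theorem is false: on a graph with five nodes, the SDP has value 1/2 and the QP has value 1.

We give a short proof of a sharp corrected version. Each constraint has a *defect* $k$, which essentially counts the nodes it omits from its two levels. The SDP implies the constraint if $k$ is even or $k=1$. This includes every case covered by the original calculation. For odd $k\ge 3$, the implication holds after adding the clique inequalities of size $k$, and those of smaller odd size do not suffice. All positive results come from expanding one sum of squares.

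*Key words:* Quadratic ordering problem, semidefinite relaxation, Gram vectors, clique inequalities, multi-level graph drawing.

## 1. Introduction

In this paper, we compare two lower bounds for MLVO, the problem of permuting the nodes on each level of a graph so as to minimize the sum of the squared horizontal edge lengths. Chimani and Hungerländer [3, 4] introduced the problem and proposed both bounds. The first comes from a QP, called (cDM), strengthened by *degree* and *complete-bipartite constraints*. The second comes from an SDP, called (SDP₁), built on the 3-cycle equations studied by Buchheim et al. [2] and by Hungerländer and Rendl [7].

Theorem 5 of [3] asserts that (SDP₁) is at least as strong as (cDM) with the quadratic forms of both constraint classes. Its proof, the only one we know of, expands the cost matrix entrywise, splits the sums by index order, and treats two parities separately. In its equations (18) and (19), the two levels are replaced by the two sides of the bipartite subgraph. The calculation therefore covers subgraphs that fill both of their levels. The authors also remark, after the proof, that triangle or larger clique inequalities are needed to solve certain padded complete bipartite graphs exactly. This remark anticipates our Theorem 4, although they do not restrict their theorem accordingly. (All such references are to the technical report. We have not checked the wording of the journal version.)

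Since the unrestricted statement is false, we cannot prove it. We prove it for exactly those constraints for which it holds, and show how to recover the others. The idea is to represent a node's position by a vector and to split this vector into contributions from inside and outside the subgraph. The inner parts have a fixed total squared length, and their total inner product with the outer parts is nonnegative. One expansion then handles all subgraphs and both parities.

Several ingredients are known. Passing to Gram vectors is standard, see, e.g., [6]. Summing the 3-cycle equations over all triples is the central step in [3]. In our notation it becomes a vector form of Kendall and Babington Smith's relation between the scores and the cyclic triples of a tournament [8]. Clique inequalities, and their violation by a regular simplex, are familiar from max-cut [1, 5]. What we add is the inner/outer splitting and the exact range of the theorem.

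Sections 2 and 3 fix the notation. Section 4 contains the proof, and Section 5 shows that its restrictions are necessary.

## 2. Verticality

Let $G=(V,E)$ be a graph whose nodes are partitioned into levels $V_1,\dots,V_p$, with every edge joining two distinct levels. Put

$$\omega:=\max_i|V_i|,\qquad \delta_i:=\lfloor(\omega-|V_i|)/2\rfloor,\qquad g_i:=(\omega-|V_i|)\bmod 2 .$$

An ordering places the nodes of $V_i$ at the horizontal positions $\delta_i,\dots,\delta_i+|V_i|-1$. If $X(u)$ is the position of $u$, the *non-verticality* of the ordering is $\sum_{uv\in E}(X(u)-X(v))^2$. We allow isolated nodes and edges that skip levels. Hence the setting includes the proper and non-proper variants of [3], with narrow or wide alignment.

## 3. Basic Quadratic Model

For distinct nodes $u,v$ on a common level, the variable $x_{uv}=1-x_{vu}$ indicates that $u$ is left of $v$. Thus $X(u)=\delta_i+\sum_{t\in V_i\setminus\{u\}}x_{tu}$ for $u\in V_i$. The relaxation (cDM) minimizes $\sum_{uv\in E}d_{uv}^2$ subject to $0\le x\le 1$ and

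$$0\le x_{uv}+x_{vw}-x_{uw}\le 1\qquad\text{for distinct }u,v,w\text{ on a common level},\tag{1}$$

$$d_{uv}\ge |X(u)-X(v)|\qquad\text{for }uv\in E.\tag{2}$$

**Complete-Bipartite and Degree Constraints.** A *biclique* is a pair of nonempty sets $A\subseteq V_i$, $B\subseteq V_j$, $i\ne j$, with $A\times B\subseteq E$. Write $\beta:=|A|$, $\gamma:=|B|$, and

$$L(\beta,\gamma):=\beta\gamma(\beta^2+\gamma^2-2)/12 .$$

The quadratic complete-bipartite constraint [3, (9)] is

$$\sum_{u\in A,\,v\in B}d_{uv}^2\ \ge\ L(\beta,\gamma)+\begin{cases}0,&\text{if }\beta+\gamma\text{ is even},\\ \beta\gamma/4,&\text{if }\beta+\gamma\text{ is odd}.\end{cases}\tag{3}$$

The quadratic degree constraints [3, (6)] are the case $\beta=1$. We write (cDM⁺) for (cDM) with all constraints (3).

**Defect.** The *defect* of the biclique, and of its constraint, is

$$k:=|V_i\setminus A|+|V_j\setminus B|+|g_i-g_j| .$$

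Since $g_i-g_j\equiv|V_i|+|V_j| \pmod 2$, we have $k\equiv\beta+\gamma\pmod 2$. A biclique that fills both levels has defect 0 or 1.

## 4. Semidefinite Relaxation

In the variables $y_{uv}:=2x_{uv}-1=-y_{vu}$, the position of $u\in V_i$ is

$$X(u)=\tfrac12\Big(\omega-1-g_i-\sum_{t\in V_i\setminus\{u\}}y_{ut}\Big).\tag{4}$$

Fix a numbering of the nodes. The relaxation (SDP₁) replaces $\binom1y\binom1y^{\top}$ by a matrix $Z\succcurlyeq0$ with unit diagonal, indexed by $0$ and by the pairs $u<v$ on a common level. It imposes the *3-cycle equations*

$$Z_{uv,vw}-Z_{uv,uw}-Z_{uw,vw}=-1\qquad\text{for }u<v<w\text{ on a common level}.$$

It minimizes the function $\langle C,Z\rangle$ obtained by inserting (4) into the non-verticality and replacing each monomial by the corresponding entry of $Z$ [3, (15)].

**Vector Form.** Write $Z$ as the Gram matrix of unit vectors $z_0$ and $z_{uv}$, and set $z_{vu}:=-z_{uv}$ and $z_{uu}:=0$. For distinct $u,v,w$ on a common level, in any order, the 3-cycle equation reads

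$$z_{uv}\cdot z_{uw}+z_{vu}\cdot z_{vw}+z_{wu}\cdot z_{wv}=1,\qquad\text{or equivalently}\qquad\|z_{uv}+z_{vw}+z_{wu}\|=1.\tag{5}$$

By (4), the objective is

$$\langle C,Z\rangle=\tfrac14\sum_{uv\in E}\|q_u-q_v\|^2,\qquad\text{where}\quad q_u:=g_iz_0+\sum_{t\in V_i}z_{ut}\quad(u\in V_i).\tag{6}$$

For odd $k$, the *clique inequalities of size $k$* require $b^\top Zb\ge1$ for all $\{0,\pm1\}$-vectors $b$ with exactly $k$ nonzero entries. In other words, every signed sum of $k$ Gram vectors with distinct indices has length at least 1. For $k=1$ this is automatic, and for $k=3$ these are the triangle inequalities.

**Lemma 1.** *Let $Z$ be feasible for (SDP₁), let $A\subseteq V_i$ have $\beta$ nodes, and put $s_u:=\sum_{t\in A}z_{ut}$ for $u\in A$. Then*

$$\sum_{u\in A}s_u=0,\qquad\sum_{u\in A}\|s_u\|^2=\frac{\beta(\beta^2-1)}3,\qquad\sum_{u\in A}s_u\cdot z_{uw}\ge0\quad\text{for all }w\in V_i\setminus A.$$

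*Proof.* The first sum vanishes by antisymmetry. In the second, each ordered pair of distinct nodes contributes 1, and each unordered triple contributes 2 by (5). The total is $\beta(\beta-1)+2\binom\beta3=\beta(\beta^2-1)/3$. Again by (5), the third sum is the following sum over two-element subsets:

$$\sum_{\{u,t\}\subseteq A}(z_{ut}\cdot z_{uw}+z_{tu}\cdot z_{tw})=\sum_{\{u,t\}\subseteq A}(1-z_{wu}\cdot z_{wt})\ \ge\ 0.\qquad\square$$

We can now relate the two relaxations.

**Theorem 2.** *Let $Z$ be feasible for (SDP₁). Then*

$$x_{uv}:=\tfrac12(1+z_0\cdot z_{uv}),\qquad d_{uv}:=\tfrac12\|q_u-q_v\|$$

*is feasible for (cDM) and has objective value $\langle C,Z\rangle$. For every biclique $(A,B)$, it satisfies $\sum_{u\in A,v\in B}d_{uv}^2\ge L(\beta,\gamma)$. It satisfies the full constraint (3) if the defect $k$ is even, if $k=1$, or if $k$ is odd and $Z$ satisfies the clique inequalities of size $k$.*

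*Proof.* The objective values agree by (6). Moreover,

$$x_{uv}+x_{vw}-x_{uw}=\tfrac12+\tfrac12z_0\cdot(z_{uv}+z_{vw}+z_{wu}),\qquad X(u)-X(v)=\tfrac12z_0\cdot(q_v-q_u).$$

So the Cauchy–Schwarz inequality and (5) give $0\le x\le1$, (1), and (2).

Consider a biclique $(A,B)$. For $u\in A$, split $q_u=s_u+r_u$ with $s_u$ as in Lemma 1 and

$$r_u:=g_iz_0+\sum_{w\in V_i\setminus A}z_{uw}.$$

Split $q_v=s_v+r_v$ for $v\in B$ in the same way, using $B\subseteq V_j$. The $s$-vectors of each side sum to zero, so the products $s_u\cdot s_v$, $s_u\cdot r_v$, and $r_u\cdot s_v$ each sum to zero over $A\times B$. Hence

$$\sum_{u\in A,v\in B}\|q_u-q_v\|^2=\gamma\sum_{u\in A}\big(\|s_u\|^2+2s_u\cdot r_u\big)+\beta\sum_{v\in B}\big(\|s_v\|^2+2s_v\cdot r_v\big)+\sum_{u\in A,v\in B}\|r_u-r_v\|^2 .$$

Lemma 1 evaluates the sums of $\|s_u\|^2$ and $\|s_v\|^2$. It also shows that $\sum_{u\in A}s_u\cdot r_u$ and $\sum_{v\in B}s_v\cdot r_v$ are nonnegative. Dividing by 4, we obtain

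$$\sum_{u\in A,v\in B}d_{uv}^2\ \ge\ L(\beta,\gamma)+\frac14\sum_{u\in A,v\in B}\|r_u-r_v\|^2.\tag{7}$$

This proves the bound $L(\beta,\gamma)$, which is (3) for even $k$. Finally, each $r_u-r_v$ is a signed sum of exactly $k$ Gram vectors with distinct indices. In the two remaining cases it therefore has length at least 1, and (7) supplies the additional $\beta\gamma/4$. □

We write opt for the optimal value of a relaxation.

**Corollary 3.** *The following hold for every level graph.*

*(a) (SDP₁) is at least as strong as (cDM) with all quadratic degree and complete-bipartite constraints whose defect is even or equal to 1.*

*(b) If the triangle inequalities are added to (SDP₁), the constraints of defect 3 may be included as well. With the clique inequalities of all odd sizes, (SDP₁) is at least as strong as (cDM⁺).*

*(c) Without additional inequalities,* $\operatorname{opt}(\mathrm{SDP}_1)\ge\operatorname{opt}(\mathrm{cDM}^+)-|E|/4$.

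*Proof.* Parts (a) and (b) are immediate from Theorem 2. For (c), replace each $d_{uv}$ in Theorem 2 by $(d_{uv}^2+1/4)^{1/2}$. This preserves (2), ensures every constraint (3), and adds $|E|/4$ to the objective. □

## 5. Limits of the Relaxation

**A Five-Node Counterexample.** Let $V_1=\{u,w\}$, $V_2=\{v,v',w'\}$, and $E=\{uv,uv'\}$, so that $g_1=1$ and $g_2=0$. Take unit vectors with $h_1+h_2+h_3=0$, let $z_{vv'}$ be any unit vector, and set

$$z_0=h_1,\qquad z_{uw}=h_2,\qquad z_{w'v}=z_{w'v'}=h_3 .$$

The only 3-cycle equation holds because $z_{vv'}+z_{v'w'}+z_{w'v}=z_{vv'}$. We have $q_u=-h_3$, $q_v=-h_3+z_{vv'}$, and $q_{v'}=-h_3-z_{vv'}$, and thus $\langle C,Z\rangle=1/2$. The degree constraint at $u$, however, forces $d_{uv}^2+d_{uv'}^2\ge1$. This refutes [3, Theorem 5] as stated.

The same failure occurs for every choice of level sizes and node sets that Corollary 3(a) excludes.

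**Theorem 4.** *Let $A\subseteq V_i$ and $B\subseteq V_j$ form a biclique of odd defect $k\ge3$, and suppose $E=A\times B$. Then*

$$\operatorname{opt}(\mathrm{SDP}_1)=L(\beta,\gamma),\qquad\operatorname{opt}(\mathrm{cDM}^+)=L(\beta,\gamma)+|E|/4 .$$

*The first value is unchanged if all clique inequalities of odd size less than $k$ are added.*

*Proof.* List the nodes of each level, with $A$ and $B$ last on their levels. Take a unit vector $z_0$ and a unit vector $f_t$ for each node $t$, to be specified below. Put $z_{tu}:=f_t$ whenever $t$ is listed before $u$. For $t,u,w$ in list order we get $z_{tu}+z_{uw}+z_{wt}=f_u$. So (5) holds, and the Gram matrix $Z$ is feasible.

The vector $r_u$ is now the same for all $u\in A$, whence $\sum_{u\in A}s_u\cdot r_u=0$. The same applies to $B$, so (7) holds with equality. Furthermore,

$$r_u-r_v=(g_i-g_j)z_0-\sum_{w\in V_i\setminus A}f_w+\sum_{w\in V_j\setminus B}f_w .$$

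Choose the $k$ nonzero signed terms on the right to be the vertices $h_1,\dots,h_k$ of a regular simplex, i.e., unit vectors with pairwise inner products $-1/(k-1)$. Choose the remaining vectors among $z_0$ and the $f_t$ to be orthonormal and orthogonal to the simplex. Since $h_1+\dots+h_k=0$, we get $\langle C,Z\rangle=L(\beta,\gamma)$, which is optimal by Theorem 2. The value of (cDM⁺) follows from (3) and Corollary 3(c).

Now consider a signed sum of $m$ Gram vectors, with $m<k$ odd. It is an integer combination of the simplex vectors and the orthonormal vectors. If an orthonormal vector has a nonzero coefficient, the sum has length at least 1. Otherwise it equals $\sum_a c_ah_a$ with integers $c_a$ such that $\sum_a|c_a|$ is odd and less than $k$. The $c_a$ are then not all equal, so at least $k-1$ pairs of them differ. Therefore

$$\Big\|\sum_ac_ah_a\Big\|^2=\frac1{k-1}\sum_{a<b}(c_a-c_b)^2\ \ge\ 1.\qquad\square$$

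The failure also occurs under wide alignment. The star $K_{1,4}$ with three isolated nodes on the level of its center has defect 3, and the two bounds are 5 and 6. This is the instance for which [3] observes that triangle inequalities are needed.

## 6. Conclusion

The comparison between the two relaxations rests on inequality (7). It shows that (SDP₁) implies every quadratic degree or complete-bipartite constraint whose defect is even or equal to 1, whether or not the subgraph fills its levels. For each remaining constraint, only the parity term $\beta\gamma/4$ can be lost, and the clique inequalities of size equal to the defect restore it. By Theorem 4, the list of defects, the size of these clique inequalities, and the constant in the additive loss $|E|/4$ are all best possible.
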